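# Twoblock sign alignment: recovering piecewise multivariate linear regimes under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a piecewise multivariate linear regression, each of $n$ rows follows one of $K$ unknown linear maps from $p$ predictors to $q$ responses. Recovering the regimes is NP-hard in general. The known polynomial guarantees either restrict the distribution of the predictors or need about as many responses as predictors. This paper removes both requirements when the coefficients are random effects, independent across regimes and responses. For every design, every assignment of rows to regimes and every fixed integer $m$, $K^{1/m}\,\mathrm{polylog}(n)$ responses allow a polynomial-time algorithm to divide all rows into $Kp^m\,\mathrm{polylog}(n)$ groups, none of which mixes two regimes. Any fixed signal-to-noise ratio suffices. For $m=1$ the number of groups is optimal up to logarithms, and a lower bound for low-degree polynomials matches the number of responses. Two consequences follow. Regimes with log-concave predictors are identified exactly, and oblique model trees of any depth with random leaves are learnable in polynomial time under every predictor distribution.

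**Mathematics Subject Classification (2020):** 62H30, 62J05, 68Q32, 90C22

## 1 Introduction

A model tree describes a regression by a collection of local linear laws (Quinlan, 1992; Eriksson et al., 2009). The coefficients in a leaf can be read as the law of an operating regime only if the rows in that leaf come from one regime. Whether such leaves can be found efficiently is therefore a basic question about these models.

Serneels (2026) proposed to let a multivariate response guide the search. His twoblock clustering tree splits along the direction of maximal coskewness between predictors and responses. For two unbalanced regimes with common covariances, he proves that this direction is the mean shift. For more regimes, or regimes that differ in their slopes, he reports partial alignment and expressly stops short of claiming exact identification. That work raises the question addressed here: how much of the difficulty of regime recovery is removed by having several responses?

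With one response, fitting even two regimes is NP-hard (Yi et al., 2014). Globally optimal trees call for mixed-integer optimization (Bertsimas and Dunn, 2017), and the guarantees of Cattaneo et al. (2024) for greedy oblique trees presuppose nearly optimal splits. Algorithms that are polynomial in both $p$ and $K$ have recently been found for mixtures of linear regressions (Diakonikolas and Kane, 2025; Cao et al., 2027). They require standard Gaussian predictors that are independent of the regime, which excludes trees. Li and Liang (2018) allow regime-specific Gaussian designs at a cost exponential in $K$. Jain et al. (2023) allow well-conditioned designs with bounded kurtosis, provided that the rows arrive in sets known to share a regime.

Additional responses have been studied as an aid to the EM algorithm (Wang et al., 2023) and to shuffled regression (Zhang et al., 2022). Without noise, they turn regime recovery into the clustering of $p$-dimensional subspaces of $\mathbb R^{p+q}$. The algebraic solution of that problem uses polynomials of degree $K$ (Vidal et al., 2005). For regimes of equal size, the method of Hardt and Moitra (2013) needs $q>(K-1)p$, and the smoothed refinement of Bhaskara et al. (2019) still needs $q$ at least of order $p$. Other guarantees restrict how the points are distributed in each subspace (Soltanolkotabi et al., 2014; Bakshi and Kothari, 2021).

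The present paper places the randomness on the coefficients and leaves the design arbitrary. Independent random leaves are familiar from Bayesian treed regression (Chipman et al., 2002). They create a symmetry: after centring, the responses of an entire regime can change sign without changing the law of the data. The algorithm repeatedly asks which signs make the response block most predictable from the predictor block. Rows of different regimes receive exactly uncorrelated answers. Most of the work lies in making rows of the same regime agree, whatever the design.

There are three contributions. The first is Theorem 1, the recovery guarantee described in the abstract. No earlier result appears to be polynomial in $p$ and $K$ for unrestricted designs with $q\ll p$. The second consists of its consequences for exact identification and for model trees (Corollaries 1 and 2). The third is a pair of lower bounds (Propositions 1 and 2). All results are theoretical. The logarithmic factors are large, and no claim is made about performance at practical sizes.

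Section 2 states the model and Section 3 develops the criterion. Section 4 contains the algorithm and the main results, and Section 5 the lower bounds. Section 6 discusses what remains open. All proofs are in Appendix A.

## 2 The regime model

Let $X\in\mathbb R^{n\times p}$ be a fixed matrix with rows $x_i$, and let $\ell_1,\dots,\ell_n\in\{1,\dots,K\}$ be fixed, unknown labels. The labels may depend on $X$ in any way, and $X$ may contain an intercept. The $q$ columns of the response block $Y$ are independent copies of the vector

$$y_i=x_i^\top\beta_{\ell_i}+e_i,\qquad i=1,\dots,n. \tag{1}$$

The vectors $\beta_k\sim N(\mu_k,\Gamma_k)$ are independent, with unknown means and unknown, possibly singular, covariances. The error vector $e$ is independent of them, and its restrictions to the $K$ regimes are mutually independent. Within a regime its law is arbitrary, so it can absorb correlated noise, heavy tails and nonlinear effects.

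Two numbers describe the strength of the signal. Put $s_i^2=x_i^\top\Gamma_{\ell_i}x_i$, and let $\tau\ge1$ satisfy

$$x_i^\top\Gamma_kx_i\le\tau s_i^2\qquad\text{for all }i,k. \tag{2}$$

If the $\Gamma_k$ coincide, then $\tau=1$ works for every design. For $0<\rho\le1$, row $i$ is called *informative* if $0<\rho\operatorname{Var}(y_i)\le s_i^2$. The number of other rows is denoted by $n_\rho$. A set of rows is *pure* if it lies in one regime.

The model does not make the regimes visible as clusters. Suppose that $\mu_k=0$, $\Gamma_k=I$, $e=0$ and $\|x_i\|=1$. Every row of $Y$ is then standard Gaussian, whatever its label. Two rows of one regime have correlation $x_i^\top x_j$, typically of order $p^{-1/2}$, so a pairwise comparison needs about $p$ responses.

Throughout, $n\ge2$, $0<\delta\le1/2$ and $L=\lceil\log_2(n/\delta)\rceil$. The letter $C$ denotes sufficiently large absolute constants. *With high probability* means outside an event of probability $2^{-cL}$, where $c$ can be made as large as desired by increasing those constants. The Hadamard product is written $\circ$, the operator norm $\|\cdot\|$, and the principal submatrix on a set $T$ is $M_T$.

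## 3 A sign-based twoblock criterion

### 3.1 Why signs

First pair the columns of $Y$ and replace each pair by its difference divided by $\sqrt2$. The new columns satisfy (1) with $\mu_k=0$ and unchanged variances. Their restrictions to the regimes are independent and symmetric. Hence

$$\Delta y\overset{d}{=}y \tag{3}$$

for every diagonal sign matrix $\Delta$ that is constant on each regime.

Put $z=\operatorname{sign}(y)$, entry by entry, and $\Sigma=\mathbb E[zz^\top]$. A *batch* consists of $b$ differenced columns not used before, and supplies the matrix $\hat\Sigma=b^{-1}\sum_s z_sz_s^\top$.

Let $H$ be the hat matrix of the predictors. If the rows of the response block are multiplied by signs $\sigma_i$, the mean explained sum of squares is

$$\frac1b\sum_s\|H(\sigma\circ z_s)\|^2=\sigma^\top(H\circ\hat\Sigma)\sigma .$$

This is the squared twoblock covariance, summed over all whitened predictor directions. The semidefinite relaxation of its maximum is a multiresponse form of PhaseCut (Waldspurger et al., 2015). Davis et al. (2021) use a related criterion for two Gaussian clusters.

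Two obstacles prevent its direct use. First, the regimes are only guaranteed to yield a share of order $1/K$ of the total variation, which can be lost in sampling error when $b\ll K$. Second, an arbitrary design may admit many good sign patterns, so that agreement within a regime cancels across batches. Products of batches remove the first obstacle. A spectral cap, followed by an entrywise product of independent solutions, removes the second.

### 3.2 Objectives

For a positive semidefinite matrix $M$ and a cap $\Lambda\in(0,\infty]$, define

$$\mathcal V_\Lambda=\{V:\ V\succeq0,\ \|V\|\le\Lambda,\ V_{ii}\le1\},\qquad \psi_\Lambda(M)=\max_{V\in\mathcal V_\Lambda}\langle M,V\rangle .$$

Write $\psi=\psi_\infty$. Semidefinite duality gives

$$\psi(M)=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq M\}. \tag{4}$$

Maximizers are always computed as follows. Draw a uniform diagonal sign matrix $J$, apply a deterministic solver to $JMJ$, and conjugate its answer by $J$.

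Given an integer $m\ge1$, set

$$a=\frac1{16K}\Big(\frac{\rho^2}{512\tau}\Big)^m,\quad \gamma=\frac1{16L^3},\quad \varepsilon=\frac\gamma{64},\quad b=\Big\lceil\frac{CL}{a^{1/m}\varepsilon^2}\Big\rceil,\quad h=\Big\lceil\frac{CL}{\varepsilon^2}\Big\rceil .$$

It will be enough to treat the case $p^m/a<n$, in which $K<n$, $m\le L$ and $a>2^{-L}$.

One initial batch fixes the scale of the rows. Let $\hat s_i$ be the median of $|y_i|$ in that batch, and put $\tilde x_i=x_i/\hat s_i$, or $\tilde x_i=0$ if $\hat s_i=0$. The following three steps act on a set $\mathcal I$ of $\nu$ rows that have not yet been grouped.

**Lifting.** From now on, $H$ is the orthogonal projector in $\mathbb R^{\mathcal I}$ onto the span of the degree-$m$ monomials in $\tilde x_i$. This span is the range of the matrix $((\tilde x_i^\top\tilde x_j)^m)_{ij}$, and its dimension is at most $p^m$. Using $m$ batches, put

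$$M_0=H,\qquad M_j=M_{j-1}\circ\hat\Sigma_j\quad(1\le j\le m).$$

**Trimming.** Put $T_0=\mathcal I$ and $\lambda_0=1$. For $j=1,\dots,m$, start from $T=T_{j-1}$. Solve (4) for $(M_j)_T$ and delete the rows with $D_{ii}>2mL\,\psi((M_j)_T)/\nu$. Repeat until one such step retains at least half of the value of $\psi$. Call the resulting set $T_j$, and put

$$\lambda_j=4L^2\,\psi((M_j)_{T_j})/\nu .$$

Select the first $j$ with $\lambda_j\ge a^{1/m}\lambda_{j-1}$. Every further batch then yields an estimate $\hat A$ of a matrix $A$, where

$$\hat A=(M_{j-1}\circ\hat\Sigma)_{T_j}/\lambda_j,\qquad A=(M_{j-1}\circ\Sigma)_{T_j}/\lambda_j. \tag{5}$$

The construction is abandoned if a trimming takes more than $L$ steps, if some $\lambda_j$ vanishes, or if no $j$ qualifies.

**Alignment.** Put $\Lambda_0=a\nu/(4p^m)$. A cap is *admissible* if it belongs to $\{\nu,\nu/2,\nu/4,\dots\}$ and exceeds $\Lambda_0$. For such a cap, maximize $\langle\hat A,V\rangle$ over $\mathcal V_\Lambda$ on $2h$ separate batches, obtaining $\hat V_1,\hat V_1',\dots,\hat V_h,\hat V_h'$. Then compute

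$$\hat W=\frac1{h\Lambda}\sum_{t=1}^h\hat V_t\circ\hat V_t',\qquad \hat U\in\operatorname*{argmax}_{U\in\mathcal V_\infty}\langle\hat W,U\rangle. \tag{6}$$

Let $\bar U$ be the mean of $\hat U$, conditional on everything that precedes the alignment step.

Several of these devices have precedents. Tensor lifts are used by Bhaskara et al. (2019), and products of independent estimates by Kong et al. (2020). Deleting rows by a dual diagonal is a form of Grothendieck–Pietsch factorization (Le et al., 2017). Squared entries of a projector serve as affinities in Costeira and Kanade (1998). The comparison of empirical and population programmes follows Guédon and Vershynin (2016).

### 3.3 Behaviour under a mixture of regimes

The first property uses only the symmetry (3).

**Lemma 1 (no false links).** *For every cap, $\bar U_{ij}=0$ whenever $\ell_i\ne\ell_j$.*

The linear structure enters through the next statement alone.

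**Lemma 2 (signal on every large subset).** *Suppose that $\nu\ge4n_\rho$. With high probability, $\psi((M_j)_T)\ge a\nu$ simultaneously for all $j\le m$ and all $T\subseteq\mathcal I$ with $|T|\ge\nu/2$.*

The signal $a$ is too small to be measured by one batch. However, the $m$ multiplications together lose at most a factor $a$, so one of them loses at most $a^{1/m}$. At that step the criterion can be estimated.

**Lemma 3 (an estimable criterion).** *Suppose that $\nu\ge4n_\rho$. With high probability the construction is not abandoned,*

$$\|A\|\le2,\qquad \psi(A)\ge\frac{\nu}{8L^2},\qquad \operatorname{tr}A\le\frac{p^m}{4L^2a}, \tag{7}$$

*and a further batch satisfies $\|\hat A-A\|\le3\varepsilon$ with conditional probability at least $1-\varepsilon$.*

A criterion with a large value and a small trace must lose value when the cap is lowered. At a cap where this happens, near-optimal solutions cannot cancel, because their average would nearly obey the lower cap. This is the mechanism behind the last lemma.

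**Lemma 4 (many true links).** *Suppose that the conclusions of Lemma 3 hold and that $\Lambda_0\ge1$. For some admissible cap, at least $\gamma\nu/32$ rows $i$ each have at least $\gamma\Lambda_0/32$ indices $j$ with $\bar U_{ij}\ge1/2$.*

## 4 Recovering piecewise linear regimes

### 4.1 Algorithm and cost

**Algorithm 1** (twoblock sign alignment). *Require:* $X$, $Y$, an upper bound $K$ on the number of regimes, and $m,\rho,\tau,\delta$.

1. Difference the columns, scale the rows, and set $\mathcal I=\{1,\dots,n\}$.
2. For at most $512L^4$ rounds, and while $|\mathcal I|\ge4p^m/a$:
   - Lift and trim. If the construction is abandoned, go to the next round.
   - For each admissible cap, average $\lceil CL\rceil$ independent copies of $\hat U$. Different caps may share batches.
   - Link two rows if their entry exceeds $1/4$ in one of the averages.
   - Output every connected component with at least $\gamma\Lambda_0/32$ rows as a group, and remove it from $\mathcal I$.
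3. Output the remaining rows as singletons.

Operations on real numbers are counted at unit cost. The analysis is written for exact solutions of the semidefinite programmes. Feasible solutions of accuracy $2^{-CL}$ are computable in polynomial time. Using them leaves Lemma 1 exact and changes only constants elsewhere.

**Theorem 1 (recovery under an arbitrary design).** *Assume (1) and (2), let $m\ge1$, and suppose that*

$$q\ \ge\ C\,\frac{\tau}{\rho^2}\,K^{1/m}L^{19}. \tag{8}$$

*For every design and every labelling, Algorithm 1 runs in time polynomial in $n,p,q$. With probability at least $1-\delta$, it partitions the rows into at most $N+4n_\rho$ groups, all of which are pure, where*

$$N=C\,K\Big(\frac{512\,\tau p}{\rho^2}\Big)^mL^4. \tag{9}$$

Three aspects of the theorem deserve comment. First, purity is exact: no group contains even one foreign row. Section 4.3 depends on this.

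Second, the bounds involve no condition number, no separation of means and no mixing proportion. Balanced regimes and regimes that differ only in their slopes are covered. The predictors may be discrete or collinear.

Third, $m$ trades responses against groups. For fixed $\rho$ and $\tau$, and up to logarithms, $m=1$ uses $K$ responses and gives $Kp$ groups. Any fixed positive power of $K$ responses gives polynomially many groups. The choice $m=\lceil\log_2 2K\rceil$ needs only polylogarithmically many responses and gives quasi-polynomially many groups.

### 4.2 Exact identification

Pure groups can be merged when one group predicts the other rows of its regime. For each group $S$ and each row $i\notin S$ with $x_i$ in the row span of $X_S$, let $w$ be the shortest solution of $X_S^\top w=x_i$. Link $i$ to $S$ if the average of $\operatorname{sign}(y_i)\operatorname{sign}(w^\top y_S)$ over one further batch exceeds $\rho/4$. Merge all linked groups.

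**Corollary 1 (exact identification).** *In Theorem 1, let all rows be informative and let the errors be independent, with $e_i\sim N(0,\sigma_{\ell_i}^2)$. Suppose that each regime $k$, of size $n_k$, meets one of two conditions:*

*(a) $\sigma_k=0$, any $p$ of its rows are linearly independent, and $n_k\ge pN$;*

*(b) its rows are drawn i.i.d. from a log-concave law, independently of the coefficients and errors, and $n_k\ge CpN^3L^2$.*

*Then, with probability at least $1-2\delta$, the merged groups are exactly the regimes.*

Condition (b) includes Gaussian mixtures with arbitrary regime-specific means and covariances. It also includes a log-concave design cut by an oblique tree of any depth, since restriction to a convex cell preserves log-concavity. Any local models fitted afterwards coincide with those of an oracle that knows the labels.

### 4.3 Prediction with model trees

Now draw the rows independently from an arbitrary distribution $P$. Let $\ell(x)$ be given by a partition into $K$ convex cells, such as the leaves of an oblique tree. The coefficients are independent of the rows. Given the rows, the errors are independent and centred, with a law depending only on $x_i$.

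After Algorithm 1, merge groups as long as two of them have intersecting convex hulls. Separate each remaining pair by a hyperplane, found by linear programming. A new point is routed by a knockout tournament among the groups, in which each match is decided by the corresponding hyperplane (Platt et al., 2000). Denote the winner by $r(x)$.

**Corollary 2 (distribution-free learning).** *Assume (8), and suppose that every point in the support of $P$ is informative and satisfies (2). With probability at least $1-2\delta$, there is a map $k(\cdot)$ from groups to regimes such that*

$$P\{x:\ k(r(x))\ne\ell(x)\}\ \le\ \eta:=CN^2pL/n .$$

*Suppose also that a known $B$ bounds the error standard deviations and all realized leaf functions $|x^\top\beta_k|$ on the support of $P$. Fit least squares in each region of $r$ on $n$ new rows, and truncate at $\pm B$. On the above event, the expected squared $L^2(P)$ error for each regression function is at most $CB^2\eta$.*

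For fixed $m$, $\rho$ and $\tau$, the sample size and running time are thus polynomial in $p$, $K$ and $1/\eta$. Nothing is assumed about depth, margins or leaf probabilities. The fitted router is a decision diagram with oblique splits and need not be a tree.

Some assumption on the leaves is necessary. Trees with adversarial leaves include intersections of halfspaces, which cannot be learned in polynomial time under standard lattice assumptions (Klivans and Sherstov, 2009). Copying one response $q$ times does not change this.

## 5 Limits on the numbers of groups and responses

An arbitrary design need not reveal which parts of a regime belong together. For $m=1$, the count (9) is therefore optimal in $K$ and $p$ up to logarithms.

**Proposition 1 (number of groups).** *Let $n$ be a multiple of $Kp$. There are a design and a distribution over labellings, with $\rho=\tau=1$ and $n_\rho=0$, such that the following holds for every $q$. Any procedure returns a pure partition with fewer than $Kp$ groups with probability at most $1/K$.*

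The number of responses is examined in the low-degree framework of Schramm and Wein (2022).

**Proposition 2 (number of responses).** *Let $\|x_i\|=1$ and $|x_i^\top x_j|\le\omega$ for $i\ne j$. Let the labels be independent and uniform on $K\ge2$ values, let $\beta_k\sim N(0,I)$, and let the errors be independent standard Gaussians. Suppose that $d\ge2$ and $d^6q\omega^2(1+n/K^2)\le1/2$. Then every polynomial $f$ of degree at most $d$ satisfies, for $i\ne j$,*

$$\operatorname{Corr}\big(f(Y),\mathbf 1\{\ell_i=\ell_j\}\big)^2\le 4d^6q\omega^2/K .$$

*Remark (comparison with Theorem 1).* In this model $\rho=1/2$ and $\tau=1$. Take $m=1$, $K\le p$ and $\delta=n^{-2}$, and let $n\ge2N$ be of order $Kp$ up to logarithms. Random unit rows give $\omega^2=O(p^{-1}\log n)$.

A partition into at most $n/2$ groups joins at least $n$ ordered pairs of distinct rows. Some pair is therefore joined by Algorithm 1 with probability $\pi\ge1/n$. The indicator of this event has covariance at least $\pi(1-1/K)-\delta\ge\pi/4$ with $\mathbf 1\{\ell_i=\ell_j\}$. Its squared correlation is thus at least $K/(16n)$.

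By Proposition 2, a polynomial of degree $d$ can match this only if $q\ge K^2/(64d^6n\omega^2)$. For polylogarithmic $d$, this is $K$ up to logarithms, in agreement with (8). Such a bound is evidence of hardness and does not cover all algorithms; see Jia and Vijayaraghavan (2026) for a problem on which the low-degree prediction fails.

## 6 Discussion and outlook

In regime recovery, a multivariate response can take the place of distributional assumptions on the predictors. Under model (1), the number of responses needed for polynomial-time recovery depends on the dimension only through logarithms, and on the number of regimes through an arbitrarily small power.

The price is independence. Correlated responses are not covered. Nor is a slope component that varies over responses but is shared by all regimes, because it breaks the symmetry (3). Model (1) and the two-regime model of Serneels (2026) are therefore not nested.

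Two further questions remain open. One is whether polylogarithmically many responses already allow polynomially many pure groups. The other is whether $n_k$ of order $Kp$, up to logarithms, suffices in Corollary 1(b).

## A Proofs

Two standard facts are used. First, if $M\succeq0$ and $V\in\mathcal V_\infty$, the Schur product theorem gives

$$M\circ V\succeq0,\quad \|M\circ V\|\le\|M\|,\quad \operatorname{tr}(M\circ V)\le\operatorname{tr}M,\quad \psi(M\circ V)\le\psi(M). \tag{10}$$

The last inequality holds because $\mathcal V_\infty$ is closed under $\circ$. Both $\Sigma$ and $\hat\Sigma$ lie in $\mathcal V_\infty$. Also, $|\langle E,V\rangle|\le\nu\|E\|$ for symmetric $E$ of order at most $\nu$.

Second, let $\hat Q$ be the average of $b$ i.i.d. matrices $0\preceq Q_s\preceq\lambda I$ of order at most $n$, with mean $Q$. For $\kappa>0$ and $0<\varepsilon<1$,

$$-\varepsilon(Q+\kappa I)\preceq\hat Q-Q\preceq\varepsilon(Q+\kappa I) \tag{11}$$

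outside an event of probability $2n\exp\{-\varepsilon^2b/(3+3\lambda/\kappa)\}$. This is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), applied to $(Q+\kappa I)^{-1/2}(Q_s+\kappa I)(Q+\kappa I)^{-1/2}$. These matrices have mean $I$ and norm at most $1+\lambda/\kappa$.

**Proof of Lemma 1.** Condition on everything before the alignment step. Let $\Delta$ change the sign of the regime of row $i$. By (3), $\hat\Sigma\overset d=\Delta\hat\Sigma\Delta$. Since $M\circ(\Delta\hat\Sigma\Delta)=\Delta(M\circ\hat\Sigma)\Delta$ for every $M$, also $\hat A\overset d=\Delta\hat A\Delta$.

The matrix $J\Delta$ is uniform whenever $J$ is. Conjugating the input of the randomized solver by $\Delta$ therefore conjugates the law of its output. Hence $\hat V_t\overset d=\Delta\hat V_t\Delta$.

Apply this to all unprimed matrices in (6), leaving the independent primed ones unchanged. This gives $\hat W\overset d=\Delta\hat W\Delta$, and then $\hat U\overset d=\Delta\hat U\Delta$. If $\ell_j\ne\ell_i$, the bounded variable $\hat U_{ij}$ is thus symmetric. $\square$

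**Proof of Lemma 2.** If $s_i>0$, the differenced variable $y_i$ has a continuous density $f_i\le1/(\sqrt{2\pi}s_i)$. Hence $\Pr(|y_i|\le s_i/2)<0.4$. For an informative row, Chebyshev's inequality gives $\Pr(|y_i|>2s_i/\sqrt\rho)\le1/4$. By Hoeffding's inequality, with high probability, $\hat s_i\ge s_i/2$ for all rows and $\hat s_i\le2s_i/\sqrt\rho$ for all informative rows. Condition on such medians.

Let row $i$ be informative, and put $v_i=\operatorname{Var}(y_i)$. Gaussian integration, conditionally on $e_i$, gives

$$\mathbb E[z_i\,x_i^\top\beta_{\ell_i}]=2s_i^2f_i(0).$$

If $g_i$ is the density before differencing, then $f_i(0)=\sqrt2\int g_i^2$. An interval of length $4\sqrt{v_i}$ carries at least $3/4$ of the mass of $g_i$, so Cauchy–Schwarz gives $\int g_i^2\ge9/(64\sqrt{v_i})$. Consequently,

$$\mathbb E[z_i\,\tilde x_i^\top\beta_{\ell_i}]\ \ge\ \frac{3s_i^2}{8\sqrt{v_i}\,\hat s_i}\ \ge\ \frac{3\rho}{16}.$$

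Write $u_{iks}=\tilde x_i^\top\beta_{ks}$, where $s$ indexes the column. By (2), this is a centred Gaussian variable of variance at most $4\tau$, and at most $4$ if $k=\ell_i$. Since $b\ge CL/\rho^2$, chi-square and sub-Gaussian tail bounds show that, with high probability, each of the $m$ batches satisfies

$$\operatorname*{avg}_s u_{iks}^2\le8\tau\ \ \text{for all }i,k,\qquad \operatorname*{avg}_s z_{is}u_{i\ell_is}\ge\rho/8\ \ \text{for all informative }i. \tag{12}$$

The rest is deterministic. Let $\mathbf s=(s_1,\dots,s_m)$ select one column from each batch, and put

$$z_{\mathbf s}=z_{s_1}\circ\cdots\circ z_{s_m},\qquad \xi_{k\mathbf s}=\Big(\prod_{t=1}^m u_{iks_t}\Big)_{i\in\mathcal I}.$$

Each $\xi_{k\mathbf s}$ lies in the range of $H$. Let $R_k$ be the set of informative rows of regime $k$ in $T$, so that $\sum_k|R_k|\ge\nu/4$. Averages over $\mathbf s$ factorize across batches. Cauchy–Schwarz and (12) therefore give

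$$\mathbf 1_{R_k}^\top M_m\mathbf 1_{R_k}=\operatorname*{avg}_{\mathbf s}\|H(\mathbf 1_{R_k}\circ z_{\mathbf s})\|^2\ \ge\ \frac{\big(\operatorname{avg}_{\mathbf s}\langle\mathbf 1_{R_k}\circ z_{\mathbf s},\xi_{k\mathbf s}\rangle\big)^2}{\operatorname{avg}_{\mathbf s}\|\xi_{k\mathbf s}\|^2}\ \ge\ \frac{|R_k|^2(\rho/8)^{2m}}{(8\tau)^m\nu}$$

for every nonempty $R_k$. The matrix $\sum_k\mathbf 1_{R_k}\mathbf 1_{R_k}^\top$ lies in $\mathcal V_\infty$, and $\sum_k|R_k|^2\ge\nu^2/(16K)$. Hence $\psi((M_m)_T)\ge a\nu$. The cases $j<m$ follow from (10). $\square$

**Proof of Lemma 3.** Work on the event of Lemma 2. One trimming step deletes at most $\nu/(2mL)$ rows, so at least $\nu/2$ rows remain throughout. By (10), $\|M_j\|\le1$. Every value of $\psi$ encountered thus lies between $a\nu$ and $\nu$. Since $a>2^{-L}$, each trimming stops within $L$ steps.

The dual matrix of the last step, restricted to $T_j$, dominates $(M_j)_{T_j}$. Therefore

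$$\|(M_j)_{T_j}\|\le4mL\,\psi((M_j)_{T_j})/\nu\le\lambda_j .$$

Moreover, $\lambda_j\ge4L^2a$ for $j\ge1$. In particular $\lambda_m/\lambda_0\ge a$, so some $j$ qualifies.

For each $j$, the matrix $M=(M_{j-1})_{T_{j-1}}$ is determined before batch $j$ is drawn, and has norm at most $\lambda_{j-1}$. Apply (11) to $Q_s=M\circ z_sz_s^\top$ with $\kappa=a^{1/m}\lambda_{j-1}$. By the choice of $b$, it holds with high probability for batch $j$, simultaneously for all $j$. It also holds for any later batch with conditional probability at least $1-\varepsilon$.

For the selected $j$ one has $\kappa\le\lambda_j$. Restricting (11) to $T_j$ and dividing by $\lambda_j$ gives

$$-\varepsilon(A+I)\preceq\hat A-A\preceq\varepsilon(A+I). \tag{13}$$

Restriction preserves a semidefinite inequality, even though $T_j$ depends on batch $j$.

For batch $j$ itself, $\|\hat A\|\le1$ and $\psi(\hat A)=\nu/(4L^2)$. Thus $\|A\|\le(1+\varepsilon)/(1-\varepsilon)\le2$, and (13) implies $\|\hat A-A\|\le3\varepsilon$ whenever it holds. It follows that

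$$\psi(A)\ge\frac{\nu}{4L^2}-3\varepsilon\nu\ge\frac{\nu}{8L^2}.$$

Finally, (10) gives $\operatorname{tr}A\le\operatorname{tr}H/\lambda_j\le p^m/(4L^2a)$. $\square$

**Proof of Lemma 4.** All expectations are conditional on the lifting and trimming. By (7), $\psi_\nu(A)=\psi(A)\ge\nu/(8L^2)$. For $\Lambda\le\Lambda_0$, on the other hand, $\psi_\Lambda(A)\le\Lambda\operatorname{tr}A\le\nu/(16L^2)$. There are at most $L$ admissible caps, so one of them satisfies

$$\psi_\Lambda(A)-\psi_{\Lambda/2}(A)\ge\gamma\nu .$$

Fix this cap and put $\bar V=\mathbb E\hat V_t\in\mathcal V_\Lambda$. When $\|\hat A-A\|\le3\varepsilon$, optimality gives $\langle A,\hat V_t\rangle\ge\psi_\Lambda(A)-6\varepsilon\nu$. In all cases $\langle A,\hat V_t\rangle\ge0$, and $\psi_\Lambda(A)\le2\nu$. Hence

$$\langle A,\bar V\rangle\ge\psi_\Lambda(A)-8\varepsilon\nu\ge\psi_{\Lambda/2}(A)+\gamma\nu/2 .$$

Split the spectral decomposition as $\bar V=V_-+V_+$, where $V_+$ collects the eigenvalues above $\Lambda/2$. Since $0\preceq V_-\preceq\bar V$, the matrix $V_-$ lies in $\mathcal V_{\Lambda/2}$. Therefore $2\operatorname{tr}V_+\ge\langle A,V_+\rangle\ge\gamma\nu/2$, and

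$$\|\bar V\|_F^2\ge(\Lambda/2)\operatorname{tr}V_+\ge\gamma\Lambda\nu/8 .$$

By independence, $W=\mathbb E\hat W=\bar V\circ\bar V/\Lambda$. Using $\bar V^2\preceq\Lambda\bar V$, one obtains

$$0\le W_{ij}\le1/\Lambda,\qquad \sum_jW_{ij}\le1,\qquad \sum_{i,j}W_{ij}\ge\gamma\nu/8. \tag{14}$$

By (10), each matrix $\hat V_t\circ\hat V_t'/\Lambda$ lies between $0$ and $I$. Inequality (11), with $h$ terms, $\kappa=1$ and accuracy $\varepsilon/4$, gives $\mathbb E\|\hat W-W\|\le\varepsilon$.

The all-ones matrix is feasible in (6), so $\langle W,\mathbf 1\mathbf 1^\top-\hat U\rangle\le2\nu\|\hat W-W\|$. Taking expectations,

$$\sum_{i,j}W_{ij}(1-\bar U_{ij})\le2\varepsilon\nu=\gamma\nu/32 .$$

All terms are nonnegative. The pairs with $\bar U_{ij}<1/2$ thus carry weight at most $\gamma\nu/16$, and the other pairs carry at least $\gamma\nu/16$.

Row sums are at most one, so at least $\gamma\nu/32$ rows each place weight at least $\gamma/32$ on the latter pairs. By (14), each such row has at least $\gamma\Lambda/32\ge\gamma\Lambda_0/32$ partners. $\square$

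**Proof of Theorem 1.** If $p^m/a\ge n$, the algorithm returns singletons and the claim is immediate. Assume otherwise.

In each round, Hoeffding's inequality shows that, with high probability, every averaged entry differs from $\bar U_{ij}$ by less than $1/4$. By Lemma 1, all links then stay within regimes. Hence all groups are pure.

Every pair with $\bar U_{ij}\ge1/2$ is linked. By Lemmas 3 and 4, a round with $\nu\ge\max(4n_\rho,4p^m/a)$ therefore removes at least $\gamma\nu/32$ rows, with high probability. Since $(1-\gamma/32)^{512L^4}\le e^{-L}<1/n$, at most $4n_\rho+4p^m/a$ rows remain for step 3.

A round that removes $\nu'$ of $\nu$ rows outputs at most $(\nu'/\nu)\cdot128p^m/(\gamma a)$ groups. Over all rounds, the ratios $\nu'/\nu$ sum to at most $\sum_{i\le n}1/i\le L$. Step 2 thus outputs at most $2048L^4p^m/a$ groups, which gives (9). A union bound over the rounds keeps the failure probability below $\delta$.

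There are $O(L^4)$ rounds, each using $m+O(hL)=O(L^8)$ batches. A batch has $O(\tau\rho^{-2}K^{1/m}L^7)$ columns, so (8) supplies enough responses. The number of semidefinite programmes is polynomial in $L$, and each has order at most $n$. $\square$

**Proof of Corollary 1.** Condition on a pure partition into at most $N$ groups. Each regime $k$ contains a group $S$ with $|S|\ge n_k/N$. It is first shown that every row of that regime satisfies

$$x_i=X_S^\top w\quad\text{with}\quad\sigma_k\|w\|\le\sigma_k. \tag{15}$$

Under (a), this is immediate because $|S|\ge p$.

Under (b), choose linear coordinates on the span of the support in which $\mathbb E[xx^\top]=I$. For every unit vector $v$, log-concavity gives $\Pr(|v^\top x|\le t)\le C_0t$ (Carbery and Wright, 2001) and $\Pr(|v^\top x|>t)\le2e^{-t/C_0}$ (Borell, 1974), with $C_0$ absolute. The second bound yields $\max_i\|x_i\|^2=O(pL^2)$ with high probability.

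Slabs have VC dimension $O(p)$. With high probability, their empirical frequencies are therefore uniformly within $O(\sqrt{(p+L)/n_k})\le1/(4N)$ of their probabilities. Take $t=1/(4C_0N)$. Every slab $\{|v^\top x|\le t\}$ then contains at most $n_k/(2N)$ rows of the regime. However $S$ was selected, it follows that

$$X_S^\top X_S\succeq \frac{n_kt^2}{2N}\,I .$$

Thus $\|w\|^2=x_i^\top(X_S^\top X_S)^{-1}x_i=O(pN^3L^2/n_k)\le1$, which proves (15).

For a row $i\notin S$ of the same regime, the differenced variables $y_i$ and $w^\top y_S$ are jointly Gaussian with covariance $s_i^2$. By (15), both have variance at most $s_i^2/\rho$. The product of their signs therefore has mean at least $(2/\pi)\arcsin\rho\ge\rho/2$. For a row and a group from different regimes, the mean is zero by (3). Hoeffding's inequality, with $b\ge CL/\rho^2$ and a union bound over at most $n^2$ tests, completes the proof. $\square$

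**Proof of Corollary 2.** Apply Theorem 1 conditionally on $X$. The cells are convex and disjoint, so two pure groups with intersecting hulls belong to the same regime. Merging thus preserves purity. Afterwards the hulls are disjoint and compact, so they can be separated strictly.

At a training row, its own group wins every match it enters. Hence $k\circ r$ makes no training error, where $k$ maps each group to its regime.

A classifier of this form is specified by at most $N^2$ halfspaces and $N$ labels. On $2n$ points, such classifiers have at most $\Pi=NK^N(2en)^{(p+1)N^2}$ error patterns. The probability that one of them has no training error but true error above $\eta$ is at most $2\Pi\,2^{-\eta n/2}$ (Blumer et al., 1989). This is at most $\delta$.

For the second claim, condition on $r$ and the coefficients. Suppose that the regression function and the noise standard deviation are bounded by $B$. Truncated least squares over a linear space of dimension $d$ then has expected squared error at most $CB^2d(1+\log n)/n$ plus eight times the squared approximation error (Györfi et al., 2002, Theorem 11.3). Here $d\le Np$. The function $x^\top\beta_{k(r(x))}$ lies in the space and has squared error at most $4B^2\eta$. $\square$

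**Proof of Proposition 1.** Divide the rows into $Kp$ equal classes $(j,c)$, with $j\le p$ and $c\le K$. Give class $(j,c)$ the $j$th coordinate vector as predictor and the label $\pi_j(c)$, where the $\pi_j$ are independent uniform permutations. Take $\beta_k\sim N(0,I)$ and $e=0$.

In each column, the classes receive independent standard Gaussian values, whatever the permutations. The output of any procedure is therefore independent of the labels. A partition with fewer than $Kp$ groups joins rows from two different classes. These share a label with probability at most $1/K$. $\square$

**Proof of Proposition 2.** Take the pair to be $(1,2)$, and put $Z_{ij}=\mathbf 1\{\ell_i=\ell_j\}$. Write $Y$ as a signal $F$ plus independent standard Gaussian noise. Theorem 2.2 of Schramm and Wein (2022), applied to $\mathbb E[Z_{12}\mid F]-1/K$ and written over ordered tuples, states that

$$\frac{\operatorname{Cov}(f(Y),Z_{12})^2}{\operatorname{Var}f(Y)}\le\sum_{r=1}^d\frac1{r!}\sum_{\alpha_1,\dots,\alpha_r}\operatorname{cum}(Z_{12},F_{\alpha_1},\dots,F_{\alpha_r})^2. \tag{16}$$

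Here $\operatorname{cum}$ is the joint cumulant, and each $\alpha$ runs over the entries $(i,s)$.

Given the labels, $F$ is centred Gaussian with covariances $\mathbf 1\{s=s'\}\,x_i^\top x_j\,Z_{ij}$. By the law of total cumulance (Brillinger, 1969), only even orders $r=2t$ contribute, and each cumulant is a sum over the $(2t-1)!!$ pairings of its $F$-entries. Apply Cauchy–Schwarz to that sum and use $((2t-1)!!)^2\le(2t)!$. The term of order $2t$ in (16) is then at most

$$q^t\sum_{i_1,j_1,\dots,i_t,j_t}\ \prod_{c=1}^t(x_{i_c}^\top x_{j_c})^2\ \operatorname{cum}(Z_{12},Z_{i_1j_1},\dots,Z_{i_tj_t})^2. \tag{17}$$

View the $t+1$ index pairs as the edges of a multigraph with $v$ vertices. The cumulant vanishes if the graph has a loop, is disconnected, or has a vertex of degree one. In each case its arguments split into two independent families. A contributing graph is thus loopless and connected, with $2\le v\le t+1$.

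For a set $E$ of edges, $\mathbb E\prod_{ij\in E}Z_{ij}=K^{-\operatorname{rank}E}$, where the rank is the size of a spanning forest. Over the blocks of any partition of the edges, these ranks sum to at least $v-1$. The moment–cumulant formula therefore bounds the cumulant in absolute value by $(t+1)^{t+1}K^{1-v}$.

At most $n^{v-2}(t+1)^{2t}$ index tuples have $v$ vertices. Since $t+1\le d$, expression (17) is at most

$$\frac{(q\omega^2)^t(t+1)^{4t+2}}{K^2}\sum_{v=2}^{t+1}\Big(\frac n{K^2}\Big)^{v-2}\le\frac{d^6q\omega^2}{K^2}\Big[d^6q\omega^2\Big(1+\frac n{K^2}\Big)\Big]^{t-1}.$$

Summing over $t$ bounds (16) by $2d^6q\omega^2/K^2$. Division by $\operatorname{Var}Z_{12}\ge1/(2K)$ gives the claim. $\square$
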